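\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}_T}

\title{A Short Proof of Robustness for Lipschitz Bandits\\ under Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Lipschitz bandit the arms form a metric space, and nearby arms have similar mean rewards. Kang, Hsieh and Lee showed that when a weak adversary corrupts the rewards with an unknown total budget $C$, an agent can keep its regret over $T$ rounds below $\tilde O((C^{1/(d_z+2)}+1)T^{(d_z+1)/(d_z+2)})$ with high probability. Here $d_z$ is the zooming dimension, which is also unknown. We give a short, self-contained proof of this guarantee. We replace their parallel layers by one chain of nested sets that is recomputed whenever time doubles, and the analysis reduces to Chernoff bounds and one induction. It yields the stronger bound $\tilde O(T^{(d_z+1)/(d_z+2)}+C)$, which answers their question on additive dependence on $C$ up to a logarithmic factor. We also give a one-page analysis of their own algorithm, under the conventions that their proof uses.
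\end{abstract}

\section{Introduction}

The multi-armed bandit (MAB) problem~\cite{acf} models an agent who repeatedly chooses an action and sees only the reward of that action. In applications such as advertising and recommendation, some of this feedback may be forged. Lykouris, Mirrokni and Paes Leme~\cite{lmp} modeled this by an adversary who alters stochastic rewards subject to a total budget $C$. The adversary is called weak if it must fix its attack before seeing the current action, and strong otherwise.

Kang, Hsieh and Lee~\cite{khl} brought this model to Lipschitz bandits. Their main result~\cite[Theorem 5.1]{khl} is that, against the weak adversary, an agent who knows neither $C$ nor the zooming dimension $d_z$ can guarantee\footnote{$\tilde O$ hides factors polylogarithmic in $T/\delta$, and constants depending on the zooming dimension and its multiplier.}
\begin{equation}\label{eq:khl}
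\Reg=\tilde O\left(\left(C^{\frac1{d_z+2}}+1\right)T^{\frac{d_z+1}{d_z+2}}\right)
\quad\text{with probability at least }1-\delta .
\end{equation}
Their algorithm, RMEL, runs logarithmically many elimination procedures, called layers, each with its own clock and its own tolerance to corruption. Their proof, the only earlier one we know, separates the layers that tolerate $C$ from those that do not. It controls the former with a Freedman-type inequality, and charges the latter to the former through a waiting-time estimate and eliminations across layers. We show that \eqref{eq:khl} can be proved without any of this structure.

\begin{table}[t]
\centering\small
\caption{Regret guarantees for corrupted Lipschitz bandits.}\label{tab}
\medskip
\begin{tabular}{l|cc|c|c}
\toprule
\textsc{Algorithm}&\textsc{Regret Bound}&\textsc{Format}&$C$&\textsc{Adversary}\\
\midrule
RMEL~\cite{khl}&$\tilde O\big((C^{\frac1{d_z+2}}+1)T^{\frac{d_z+1}{d_z+2}}\big)$&High prob.&Unknown&Weak\\
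Pipelined Elimination&$\tilde O\big(T^{\frac{d_z+1}{d_z+2}}+C\big)$&High prob.&Unknown&Weak\\
\bottomrule
\end{tabular}
\end{table}

We make two contributions. (1) We prove \eqref{eq:khl} in the full generality of~\cite{khl} with a simpler algorithm, Pipelined Elimination (Theorem~\ref{thm:main}). The proof rests on one observation. In $n$ rounds of random sampling, the adversary can bias an average by about $C/n$. Doubling $n$ halves this bias, and one elimination step halves the scale at which good arms are located. So if every scale performs one elimination step per doubling, the agent keeps pace with the bias and never has to detect it. The resulting bound is additive in $C$; see Table~\ref{tab}. (2) Since \cite{khl} states \eqref{eq:khl} for RMEL, we also give a short proof for that algorithm (Theorem~\ref{thm:rmel}). The first proof does not depend on the second.

\section{Related Work}

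\paragraph{Stochastic and Adversarial Bandit}
Corrupted bandits interpolate between the stochastic model~\cite{acf} and the adversarial model~\cite{acfs}. For finitely many arms, a single algorithm can be nearly optimal in both~\cite{bs}, and also under corruption~\cite{zs}. We use only a stochastic tool, the action elimination of Even-Dar, Mannor and Mansour~\cite{emm}.

\paragraph{Lipschitz Bandit}
Without corruption, adaptive discretization achieves regret $\tilde O(T^{(d_z+1)/(d_z+2)})$, and this exponent is optimal~\cite{ksu,bmss}. Our elimination step is that of Feng, Huang and Wang~\cite{fhw}, written with nets in place of cubes. Feng~\cite{feng} stops refining when the next batch does not fit in the remaining time, and we truncate our schedule in the same spirit. Nguyen, Gaucher and Vernade~\cite{ngv} run eliminations at several depths at once in order to track non-stationary rewards. Podimata and Slivkins~\cite{ps} treat fully adversarial rewards, with a different notion of zooming dimension.

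\paragraph{Robust Bandit to Adversarial Corruptions}
Two ideas that we use come from~\cite{lmp}, and were carried to metric spaces in~\cite{khl}. Random sampling dilutes a weak adversary, and reliable eliminations should override unreliable ones. The closest algorithm to ours is BARBAR, of Gupta, Koren and Talwar~\cite{gkt}, for finitely many arms. From it we take growing epochs with a fixed sampling distribution, the resulting bias of order $C/n$, and the principle that no arm is discarded forever. Its refinement in~\cite{hc} fixes the epoch lengths in advance, as we do. Those analyses propagate upper and lower bounds on estimated gaps through a recursion, whereas ours keeps no gap estimates and has no recursion to solve. Wei, Dann and Zimmert~\cite{wdz} obtain additive dependence on $C$ in several other settings by model selection, starting from base algorithms with known regret bounds of order $\sqrt T+C$.

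\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{khl}. The arm set is a compact metric space $(\X,D)$ of diameter at most $1$, with closed balls $\B(x,r)$. The unknown mean reward $\mu:\X\to\mathbb R$ is $1$-Lipschitz. Fix a maximizer $x_*$, and write $\mu_*=\mu(x_*)$ and $\Delta(x)=\mu_*-\mu(x)\in[0,1]$.

In round $t=1,\dots,T$, fresh stochastic rewards are drawn for all arms. The weak adversary sees them, together with $\mu$ and the past, and chooses an attack $c_t:\X\to[-1,1]$. The agent then chooses $x_t$ from its past observations and fresh independent randomness $\xi_t$, and observes
\[
y_t=\mu(x_t)+\eta_t+c_t(x_t).
\]
The attacks satisfy $\sum_t\sup_x|c_t(x)|\le C$, where we may assume $C\le T$. The agent's regret is $\Reg=\sum_t\Delta(x_t)$.

Let $\F_t$ be the complete history through round $t$. The noise is $1$-sub-Gaussian: $\E[e^{\lambda\eta_t}\mid\F_{t-1},\xi_t]\le e^{\lambda^2/2}$ for all real $\lambda$. Let $\G_t$ consist of $\F_{t-1}$, the rewards of round $t$, and $c_t$. Because the adversary is weak, $\xi_t$ is independent of $\G_t$.

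The zooming number $N_z(r)$ is the least number of balls of radius at most $r/16$ that cover $\{x:\Delta(x)\le r\}$. The zooming dimension $d_z\ge0$ and its multiplier $\alpha\ge1$ satisfy
\begin{equation}\label{eq:zoom}
N_z(r)\le\alpha r^{-d_z}\qquad\text{for all }r\in(0,1].
\end{equation}
The agent is given $(\X,D)$, $T$ and $\delta\in(0,1)$. It is not given $C$, $d_z$ or $\alpha$.

\section{Warm-up: A Single Elimination Step}

Let $Y\subseteq\X$ and $r\in(0,1]$. Call $Y$ \emph{$r$-valid} if
\[
x_*\in Y\subseteq\{x:\Delta(x)\le r\}.
\]
In particular, $\X$ is $1$-valid. A \emph{net of $Y$ at scale $r$} is a maximal set $S\subseteq Y$ whose pairwise distances exceed $r/8$. It is finite because $\X$ is compact, and by maximality each point of $Y$ is within $r/8$ of it. Given estimates $f:S\to\mathbb R$, we keep the balls around the points that look nearly best:
\[
\mathrm{Keep}(S,f,r)=\bigcup\Big\{\B(v,r/8)\;:\;v\in S,\ f(v)\ge\max_S f-3r/16\Big\}.
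\]
If $Y$ is empty, so are $S$ and $\mathrm{Keep}(S,f,r)$. The following standard fact, proved in Appendix~\ref{app:main}, is all the geometry we need.

\begin{lemma}\label{lem:step}
Let $Y$ be $r$-valid and let $S$ be a net of $Y$ at scale $r$. Then $|S|\le\alpha r^{-d_z}$. If also $|f-\mu|\le r/32$ on $S$, then $\mathrm{Keep}(S,f,r)$ is $(r/2)$-valid.
\end{lemma}

Ordinary phased elimination applies this step once at each of the scales $1,\frac12,\frac14,\dots$, so a single corrupted step can lose $x_*$ for good. Our remedy is to repeat all the steps in every epoch.

\section{Robust Elimination with Unknown Budgets}

\subsection{Pipelined Algorithm for Weak Adversaries}

Algorithm~\ref{alg} runs in epochs of lengths $n=1,2,4,\dots$, and we refer to an epoch by its length. It has three ingredients.

\textbf{Nested Sets:} The state is a chain $\X=X_0\supseteq X_1\supseteq\cdots$, of which finitely many sets are nonempty. The set $X_j$ is the agent's current guess at a $2^{-j}$-valid set.

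\textbf{Random Sampling from a List:} The agent lists the pulls that an elimination step would need at each scale, coarsest scale first. It cuts the list at length $n$ and samples from it with replacement. The cut removes the need to know $d_z$, and the sampling dilutes the attacks.

\textbf{Pipelined Update:} The output of scale $j$, intersected with the outputs of all coarser scales, becomes the input of scale $j+1$ in the next epoch. An error therefore moves only towards finer scales, and a wrong set still lies inside every coarser valid one.

\begin{algorithm}[t]
\caption{Pipelined Elimination}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $(\X,D)$, horizon $T$, failure probability $\delta$.
\Statex \textbf{Initialization:} $L=\lceil\ln(5T/\delta)\rceil$, $M=2^{16}L$, $X_0=\X$, and $X_j=\emptyset$ for $j\ge1$.
\For{$n=1,2,4,\dots$, stopping as soon as $T$ rounds have been played,}
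\State For each $j\ge0$, choose a net $S_j$ of $X_j$ at scale $2^{-j}$, by any fixed rule.
\State Let block $j$ consist of $M4^j$ copies of each point of $S_j$.
\State List the blocks in the order $j=0,1,\dots$ and keep the first $n$ entries. If there are fewer than $n$, pad the list by repeating its last entry.
\State For $n$ rounds, pull an independent uniformly random entry of the list.
\State Let $f(x)$ be the average payoff of arm $x$ in this epoch ($0$ if $x$ was not pulled).
\State For each $j\ge0$, set $U_j=\mathrm{Keep}(S_j,f,2^{-j})$ and $X_{j+1}=U_0\cap\dots\cap U_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Against any weak adversary with budget $C$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg\le 21\,(2\alpha M)^{\frac1{d_z+2}}\,T^{\frac{d_z+1}{d_z+2}}+3072\,C\log_2(2T)+L
=\tilde O\left(T^{\frac{d_z+1}{d_z+2}}+C\right).
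\]
In particular, it satisfies \eqref{eq:khl}.
\end{theorem}

\noindent\textit{Proof sketch:} Up to constants, let $\rho_n$ be the larger of $(L/n)^{1/(d_z+2)}$ and $C/n$. We show by induction that in epoch $n$ the chain is valid at every scale $2^{-j}\ge\rho_n$. The first term of $\rho_n$ makes the blocks of these scales fit in the list, and the second makes their bias harmless. Lemma~\ref{lem:step} then gives validity at one more scale, which suffices because $\rho_{2n}\ge\rho_n/2$. By nesting, epoch $n$ costs $O(n\rho_n)$, and we sum over $n$. The complete proof is in Appendix~\ref{app:main}.

\medskip
In the worst case neither term can be improved beyond logarithmic factors. This follows from the stochastic lower bound~\cite{ksu,bmss} and the $\Omega(C)$ lower bound of~\cite[Theorem 5.2]{khl}.

\subsection{Multi-layer Algorithm Revisited}\label{sec:rmel}

We now recall RMEL~\cite[Algorithm 2]{khl}. Fix $B>1$, put $\Lambda=\ln(4T/\delta)$ and $v_l=\Lambda B^{l-1}$, and let $l^*$ be the first index with $v_{l^*}\ge T$. Each round draws one of the layers $1,\dots,l^*$. Layer $l\ge2$ has probability $1/v_l$, and layer $1$ has the remaining probability. The remainder must be nonnegative, as it is for every $B\ge2$.

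The layers share a sequence of nested finite partitions of $\X$, whose cells at depth $m\ge1$ have diameter at most $2^{-m}$. Each layer starts with all cells of depth $1$ active. When drawn, it pulls an arm in its least sampled active cell and records the payoff. As soon as each active cell of a layer at depth $m$ has $\lceil6\Lambda4^m\rceil$ samples, the layer discards the cells whose average is more than $4\cdot2^{-m}$ below the best. It replaces the other cells by their children, which start with no samples. A discarded region is also discarded by all lower layers. If the drawn layer is empty, it borrows an arm from the lowest nonempty layer above it.

The proof in~\cite[Appendix A.2]{khl} relies on three conventions, which we take as part of the definition of RMEL.
\begin{itemize}
\item[(R1)] Discarded regions are removed from lower layers as sets, trimming cells if necessary. Thus an arm that is active in one layer is active in all higher layers.
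\item[(R2)] A borrowed pull is not recorded, as in~\cite{lmp}. Thus a layer records a payoff only when it is drawn.
\item[(R3)] For some constant $\alpha'\ge1$ and all $m$, at most $\alpha'2^{md_z}$ cells of depth $m$ meet $\{x:\Delta(x)\le16\cdot2^{-m}\}$. For dyadic cubes in $([0,1]^d,\|\cdot\|_\infty)$ this follows from \eqref{eq:zoom}.
\end{itemize}
Read literally, the pseudocode in~\cite{khl} removes only whole cells and records borrowed pulls. Neither their proof nor ours covers that reading. Theorem~\ref{thm:main} needs none of these conventions.

\begin{theorem}[{\cite[Theorem 5.1]{khl}}]\label{thm:rmel}
Against any weak adversary with budget $C$, with probability at least $1-\delta$, RMEL satisfies
\[
\Reg=O\left(\big((l^*+BC)\Lambda\big)^{\frac1{d_z+2}}T^{\frac{d_z+1}{d_z+2}}\right)
=\tilde O\left(\left((BC)^{\frac1{d_z+2}}+1\right)T^{\frac{d_z+1}{d_z+2}}\right).
\]
\end{theorem}

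Our proof, in Appendix~\ref{app:rmel}, keeps the division of the layers from~\cite{lmp,khl}. It replaces both the variance computation and the waiting-time estimate by the Chernoff bounds of Lemma~\ref{lem:chernoff}.

\section{Conclusion}

Repeating each step of phased elimination once per doubling of time, with the pulls sampled at random, makes it robust to a weak adversary with an unknown budget. One induction proves the guarantee of~\cite{khl} and makes the dependence on $C$ additive.

\textbf{Limitations:} The constants in Algorithm~\ref{alg} are large, and we have not tested it experimentally. The corruption term carries a factor $\log T$. The argument does not apply to the strong adversary, so we do not address the results of~\cite{khl} for that model.

\appendix
\section{Appendix}

\subsection{Analysis of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Useful Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
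A ball of radius at most $r/16$ contains at most one point of $S$, so $|S|\le N_z(r)\le\alpha r^{-d_z}$.

Choose $u\in S$ within $r/8$ of $x_*$. Then
\[
\mu_*-5r/32\le f(u)\le\max_Sf\le\mu_*+r/32 .
\]
So $u$ is kept, and its ball contains $x_*$. Every kept $v$ has $f(v)\ge\mu_*-11r/32$, and hence $\Delta(v)\le3r/8$. Therefore $\Delta\le r/2$ on $\B(v,r/8)$.
\end{proof}

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $Z_t\in[0,1]$ be determined by $\F_t$, and put $\bar Z_t=\E[Z_t\mid\G_t]$. Let $\lambda_t\in\mathbb R$ be determined by $(\F_{t-1},\xi_t)$. Fix $L>0$ and an interval of rounds. Conditionally on the history before the interval, each of the following bounds on sums over the interval fails with probability at most $e^{-L}$:
\[
\textup{(a)}\ \sum Z_t\le2\sum\bar Z_t+L,\qquad
\textup{(b)}\ \sum Z_t\ge\tfrac12\sum\bar Z_t-L,\qquad
\textup{(c)}\ \sum\lambda_t\eta_t\le\tfrac12\sum\lambda_t^2+L .
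\]
\end{lemma}

\begin{proof}
Let $W_t$ be $Z_t-2\bar Z_t$, or $\bar Z_t/2-Z_t$, or $\lambda_t\eta_t-\lambda_t^2/2$, respectively. Then $\E[e^{W_t}\mid\F_{t-1}]\le1$. In the first two cases, condition on $\G_t$ and use $e^z\le1+2z$ or $e^{-z}\le1-z/2$ for $z\in[0,1]$, followed by $1+u\le e^u$. In the third, use sub-Gaussianity. Thus $\exp(\sum W_t)$ has conditional mean at most $1$, and Markov's inequality applies.
\end{proof}

\begin{definition}
Let $R_n$ be the sum of $\Delta$ over the $n$ entries of the list of epoch $n$. A run of Algorithm~\ref{alg} is \emph{clean} if
\begin{equation}\label{eq:list}
\Reg\le2\sum_nR_n+L,
\end{equation}
and if, in each completed epoch $n$, every arm $x$ that occurs $m\ge16L$ times in the list satisfies
\begin{equation}\label{eq:est}
|f(x)-\mu(x)|\le4\sqrt{L/m}+8C/n .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:clean}
The run is clean with probability at least $1-\delta$.
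\end{lemma}

\begin{proof}
Bound \eqref{eq:list} follows from (a) with $Z_t=\Delta(x_t)$, since $\bar Z_t=R_n/n$ during epoch $n$.

For \eqref{eq:est}, condition on the history before the epoch, which fixes the list. Let $I_t=\one\{x_t=x\}$, let $N=\sum I_t$ over the epoch, and put $\lambda=2\sqrt{L/m}$. Since the adversary is weak, $\E[I_t\mid\G_t]=m/n$. Apply (b) to $I_t$, (a) to $I_t|c_t(x)|$, and (c) to $\lambda_t=\pm\lambda I_t$. Except with probability $4e^{-L}$,
\[
N\ge\frac m2-L\ge\frac m4,\qquad
\sum I_t|c_t(x)|\le\frac{2mC}n+L,\qquad
\Big|\sum I_t\eta_t\Big|\le\frac{\lambda N}2+\frac L\lambda .
\]
Adding the last two bounds and dividing by $N$ gives
\[
|f(x)-\mu(x)|\le3\sqrt{L/m}+4L/m+8C/n .
\]
This implies \eqref{eq:est} because $m\ge16L$. The lists of the completed epochs have at most $T$ entries in all, so the total failure probability is at most $(4T+1)e^{-L}\le\delta$.
\end{proof}

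\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a clean run. The rest of the argument is deterministic. Put
\[
\rho_n=\max\left\{\Big(\frac{2\alpha M}n\Big)^{\frac1{d_z+2}},\ \frac{512\,C}n\right\},
\qquad J_n=\{j\ge0:2^{-j}\ge\rho_n\}.
\]
Then $\rho_{2n}\ge\rho_n/2$. A geometric sum with ratio at least $2$ is at most twice its last term, so
\begin{equation}\label{eq:geo}
\sum_{j\in J_n}\alpha M2^{j(d_z+s)}\le2\alpha M\rho_n^{-(d_z+s)}\le n\rho_n^{2-s}\qquad\text{for }s=1,2 .
\end{equation}

\medskip\noindent\textbf{Claim.} \emph{At the start of epoch $n$, the set $X_j$ is $2^{-j}$-valid for every $j\in J_n$.}

\medskip
The claim is vacuous for $n=1$, since $\rho_1>1$. Suppose that it holds for a completed epoch $n$. By Lemma~\ref{lem:step}, each block $j\in J_n$ has at most $\alpha M2^{j(d_z+2)}$ entries. These blocks come first, so by \eqref{eq:geo} with $s=2$ none of them is cut. Hence, for $j\in J_n$, each $x\in S_j$ occurs at least $M4^j$ times in the list, and \eqref{eq:est} gives
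\[
|f(x)-\mu(x)|\le\frac{2^{-j}}{64}+\frac{\rho_n}{64}\le\frac{2^{-j}}{32}.
\]
By Lemma~\ref{lem:step}, $U_j$ is $2^{-(j+1)}$-valid for every $j\in J_n$. So is the new set $X_{j+1}=U_0\cap\dots\cap U_j$, because each of $U_0,\dots,U_j$ contains $x_*$. Finally, $X_0$ is always $1$-valid, and $j+1\in J_{2n}$ implies $j\in J_n$ because $\rho_{2n}\ge\rho_n/2$. This proves the claim for epoch $2n$.

\medskip
We deduce that $R_n\le3n\rho_n$ in every epoch. This is trivial if $\rho_n>1$, so assume otherwise and let $i=\max J_n$. Each block $j\le i$ has at most $\alpha M2^{j(d_z+2)}$ entries, all with $\Delta\le2^{-j}$. By \eqref{eq:geo} with $s=1$, these blocks contribute at most $n\rho_n$. Every other entry, including the padding, lies in $X_i$, because the sets are nested and block $i$ is nonempty. Each such entry has $\Delta\le2^{-i}<2\rho_n$. Thus $R_n\le3n\rho_n$.

The epoch lengths are the powers of two up to $T$, so there are at most $\log_2(2T)$ epochs. With $\beta=\frac{d_z+1}{d_z+2}\ge\frac12$ we have $\sum_nn^\beta\le T^\beta/(1-2^{-1/2})\le\frac72T^\beta$. By \eqref{eq:list},
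\[
\Reg\le6\sum_nn\rho_n+L\le21\,(2\alpha M)^{\frac1{d_z+2}}T^\beta+3072\,C\log_2(2T)+L .
\]
Bound \eqref{eq:khl} follows because $C\le T$ gives $C\le C^{1/(d_z+2)}T^\beta$.
\end{proof}

\begin{remark}
The bounds of Lemma~\ref{lem:chernoff} do not involve $C$. Theorem~\ref{thm:main} therefore also holds with $C$ equal to the corruption actually spent in the run. Moreover, the proof uses no property of $U_j$ when block $j$ is cut. An implementation may stop building nets once the list is full, and set these $U_j$ to $\emptyset$.
\end{remark}

\subsection{Analysis of Theorem~\ref{thm:rmel}}\label{app:rmel}

\begin{proof}
We use Lemma~\ref{lem:chernoff} with $\Lambda>1$ in place of $L$. Let $l_t$ be the layer drawn in round $t$. Let $k$ be the first index with $v_k\ge C$, and call the layers $l\ge k$ robust. Put $\rho=((l^*+4BC)\Lambda/T)^{1/(d_z+2)}$. We must show that $\Reg=O(\rho T)$, and we may assume $\rho<1$.

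\medskip\noindent\textbf{Estimates.} A robust layer $l\ge2$ records total corruption at most $2C/v_l+\Lambda\le3\Lambda$. This follows from (R2) and from (a) with $Z_t=\one\{l_t=l\}\sup_x|c_t(x)|$. If layer $1$ is robust, it records at most $C\le\Lambda$.

Number the sampled pairs (layer, cell) in the order of their first samples. There are at most $T$ of them. For each $i\le T$, apply (c) with $\lambda_t=\pm2^{-m}$ if round $t$ is recorded for the $i$th pair and its cell has depth $m$, and with $\lambda_t=0$ otherwise. If the pair ends with $N\ge6\Lambda4^m$ samples, its average noise is at most $2^{-m}/2+2^m\Lambda/N\le\frac23\,2^{-m}$ in absolute value. In a robust layer its average corruption is at most $3\Lambda/N\le\frac14\,2^{-m}$. Adding the diameter of the cell, we find that whenever a robust layer eliminates at depth $m$, each cell average is within $2\cdot2^{-m}$ of $\mu(x)$ for every $x$ in the cell.

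It follows that no robust layer discards the cell of $x_*$. Removals pass only to lower layers, so $x_*$ stays active in every robust layer. Comparing with the cell of $x_*$, each arm that survives depth $m$ has $\Delta\le(2+4+2)2^{-m}$. Hence, while a robust layer is at depth $m$, its active arms have $\Delta\le16\cdot2^{-m}$. For $m=1$ this is trivial.

\medskip\noindent\textbf{Robust layers.} Suppose that layer $l\ge k$ is at depth $m$ at the start of round $t$. Set $h_l(t)=\min\{1,16\cdot2^{-m}\}$ if $16\cdot2^{-m}>\rho$, and $h_l(t)=0$ otherwise. The active arms of the layer then have $\Delta\le\rho+h_l(t)$. Each cell of depth $m$ is sampled at most $7\Lambda4^m$ times by the layer, so (R3) gives
\[
\sum_t\one\{l_t=l\}h_l(t)\le\sum_{m:\,2^m<16/\rho}\alpha'2^{md_z}\cdot7\Lambda4^m\cdot16\cdot2^{-m}\le K\Lambda\rho^{-(d_z+1)}=:Q,
\]
where $K=224\cdot16^{d_z+1}\alpha'$.

\medskip\noindent\textbf{Other layers.} These exist only if $k\ge2$, and then $v_k=Bv_{k-1}<BC$. Layer $k$ is never empty. So when $l_t<k$, the pulled arm is active in layer $k$ by (R1), and $\Delta(x_t)\le\rho+h_k(t)$. Applying (b) to $Z_t=\one\{l_t=k\}h_k(t)$, for which $\bar Z_t=h_k(t)/v_k$, gives
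\[
\sum_th_k(t)\le2v_k(Q+\Lambda)\le4BC\,Q .
\]

Adding all the layers,
\[
\Reg\le\rho T+(l^*+4BC)Q=(1+K)\rho T .
\]
This is the first form of the bound, and the second follows from $l^*\le2+\log_BT$.

It remains to count the failure events. There are at most $T$ layers $l\ge2$, because all but the last have probability greater than $1/T$. We therefore used (a) at most $T$ times, (c) at most $2T$ times, and (b) at most once. The total failure probability is at most $(3T+1)e^{-\Lambda}\le\delta$.
\end{proof}

\end{document}
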